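# Undetectable Fingerprints That Survive Low-Rank Updates of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Shahabi hide an undetectable fingerprint in the Gaussian noise of a training algorithm. Their fingerprint survives modifications that are small in $\ell_2$, so it covers a low-rank (LoRA) update only when the update is smaller than the noise. We ask whether low rank alone is enough.

Under learning with errors (LWE), it is. With a polynomial modulus, our fingerprint survives updates of logarithmic rank and *arbitrary norm*, followed by an $\ell_2$ perturbation. With a subexponential modulus, the rank can be $d^{1-\epsilon}$ for a $d\times d$ weight matrix. For sufficiently wide matrices, the fingerprint survives every update of subexponential norm that is not of full rank. Each row of a fingerprinted matrix is a Gaussian pancake, and the verifier uses lattice reduction to find an integer combination of the secret directions that the update has missed.

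We also prove two limitations. First, no black-box construction from one-way functions survives updates of superconstant rank and large polynomial norm, or of rank one and superpolynomial norm. Second, a random update of rank $r$ is itself an LWE instance in dimension $r$. It follows that the precision our verifier needs at polynomial rank is essentially optimal for our embedding.

## 1 Introduction

A model provider who distributes weights may later need to recognize them after customers have adapted them. Lin and Shahabi [LS26] give this task a cryptographic formulation. The provider holds a secret key, sampled before training. Fingerprinted models must be indistinguishable from ordinary ones without the key. With the key, and without the original model, they must remain recognizable after any permitted modification.

Their construction applies to training algorithms that add Gaussian noise of level $\sigma$ to $n$ weights. It tolerates modifications of Euclidean norm $\tilde\Theta(\sigma\sqrt n/\lambda^{3/4})$, where $\lambda$ is the security parameter.

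One of their motivating modifications is low-rank adaptation [HSWA+21], which replaces a weight matrix $Y$ by $Y+L$ for a matrix $L$ of small rank. Their guarantee applies when $\|L\|_F$ is within the radius above [LS26, Section 5.4]. A customer who fine-tunes, however, fixes the rank and lets the optimizer determine the norm. A better radius cannot close this gap. Subtracting the noise moves the model by about $\sigma\sqrt n$ and leaves weights independent of the key, so no general $\ell_2$ guarantee extends further.

**Our question.** *Can an undetectable fingerprint survive a low-rank update, however large it is?*

A verifier who held $Y$ could subtract it and inspect the singular values. Our verifier does not know $Y$, whose entries may be far larger than the noise. Reducing modulo a lattice, as in [LS26], cancels these unknown weights. But a large low-rank matrix reduced modulo one typically has full rank.

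There is a simple partial answer. Deleting the top $r$ singular components of $Y+L$ leaves a matrix within distance $\sqrt{8r}\,\|Y\|_{op}$ of $Y$. A scheme with $\ell_2$ radius $\Delta$ therefore handles rank $r\le\Delta^2/(8\|Y\|_{op}^2)$. This is useful when the weights are comparable to the noise, but it does not cover even rank one once $\|Y\|_{op}>\sigma\sqrt n$. The rank that our scheme tolerates depends on the ratio of weights to noise only through its logarithm.

### 1.1 Our results

The noisy weights form an $m\times d$ matrix, and $n=md$. We allow modifications $Y\mapsto Y+L+E$, where $L$ has rank at most $r$ and $\|E\|_F\le\Delta$. The term $E$ accounts for rounding and other small changes.

**A fingerprinting scheme for low-rank updates.**

**Theorem 1.1** (Informal version of Corollary 5.4). *Noisy training algorithms have undetectable fingerprinting schemes with the following guarantees.*

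1. *Assume LWE with binary secrets and polynomial modulus, and let the base weights be at most $\sigma\cdot\mathrm{poly}(\lambda)$. The fingerprint survives updates of rank $1\le r=O(\log\lambda)$ and any norm, with*
$$\Delta=\sigma\sqrt{n/\lambda}\cdot2^{-O(\sqrt{r\log\lambda})}.$$
2. *Assume LWE with subexponential modulus, let $m=d$, and let the base weights be at most $\sigma2^{d^{1-\epsilon}}$. The fingerprint survives updates of rank $d^{1-\epsilon}$ and any norm, with $\Delta=\sigma2^{-O(d^{1-\epsilon})}$.*
3. *Under the same assumption, let $m\le d^{1/5}$. The fingerprint survives updates of rank $m-1$ and norm up to $\sigma2^{\sqrt d}$, with $\Delta=\sigma 2^{-O(d^{4/5})}$.*

The rank in the last item is optimal, since an update of rank $m$ can replace the matrix. In all three items, the guarantee for $E=0$ holds even when the update is chosen with knowledge of the key.

For $r=o(\log\lambda)$, the radius in the first item is $\sigma\sqrt n/\lambda^{1/2+o(1)}$. This exceeds the radius proved in [LS26] with no update at all. Up to the $\lambda^{o(1)}$ factor, it matches what they obtain from their pancake alignment conjecture, which we do not assume.

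**Generic cryptography does not suffice.** Our verifier uses the additive structure of LWE. We show that a random oracle cannot replace it.

**Theorem 1.2** (Informal version of Theorem 6.1). *Suppose a scheme draws its undetectability from a random oracle alone, and handles base weights and rank-$r$ updates of size up to $B\sigma$, where $B\ge n^2$. If its algorithms make $Q=\mathrm{poly}(\lambda)$ oracle queries, then $Q=\Omega((B/n^2)^r)$. This holds even when $E=0$.*

In particular, the first item of Theorem 1.1 has no black-box analogue from one-way functions for any $r=\omega(1)$.

**The price of large rank.** The radius $\Delta$ decays exponentially in $r$. For our embedding, a better verifier cannot substantially change this.

**Theorem 1.3** (Informal version of Theorem 7.1). *Assume LWE with subexponential modulus, and let $r\ge\lambda^{\Omega(1)}$. For every $c<1$, no efficient sound verifier for our embedding tolerates rank-$r$ updates of polynomial norm together with perturbations of norm $\sigma2^{-r^c}$.*

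For such updates, our verifier tolerates perturbations of norm $\sigma2^{-O(r)}$.

### 1.2 Related work

**Fingerprinting.** The closest work is [LS26], whose definitions we use. From it we also take the idea of shifting Gaussian pancakes [BRST21] so that the base weights cancel, which is related to quantization index modulation [CW01]. The watermark of [CGMR24] has a provable $\ell_2$ guarantee, but detecting it from weights requires the original model. Other weight-based methods, such as [UNSS17; ZWHX+24], evaluate robustness to fine-tuning empirically. We know of no earlier undetectable scheme with a guarantee in terms of rank.

**Codes.** Pseudorandom codes [CG24; AACD+25] combine pseudorandomness with robustness to substitutions. Rank-metric codes [Gab85] correct low-rank errors over finite fields, but are not pseudorandom and do not tolerate additional rounding errors.

**Lattices.** Our test is the simultaneous Diophantine approximation algorithm of [LLL82]. Its analysis follows the determinant calculations behind the dual attack on LWE [MR09] and dense-sublattice attacks on NTRU [KF17]. Lattice reduction was used to attack thin pancakes in [SZB21]; here the honest verifier runs it. Lifting LWE samples to Gaussians by discrete Gaussian sampling comes from [GVV22]. The pseudorandomness of noisy low-rank matrices modulo $q$, which underlies Theorem 1.3, is the lossy mode of [GKPV10].

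**Black-box separations.** Garg, Gunn and Wang [GGW25] separate pseudorandom codes for constant bit-flip rates from random oracles, building on [IR89]. Section 6 follows their plan of removing frequent queries and applying hypercontractivity. Their theorem does not cover our setting, because our channel adds no independent noise and our encoder has an input that the verifier can approximately see. We address these points with a Fourier estimate for low-rank matrices and by conditioning on the base weights.

## 2 Technical Overview

**Integer combinations of secrets.** We make each row of $Y$ a pancake with the same $\ell$ secret directions. Write these directions as the columns of a matrix $S$, and ignore a secret shift. Then $YS\approx0\pmod 1$, and so $YSx\approx0\pmod1$ for every short integer vector $x$. The key thus provides a whole lattice of secret directions.

After an update, $(Y+L)Sx\approx LSx\pmod1$. The image of $LS$ has dimension at most $r$. When $\ell$ is sufficiently larger than $r$, Minkowski's theorem gives a short integer vector $x\ne0$ for which $LSx$ is tiny. The updated matrix is still a pancake in direction $Sx$.

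**Finding the surviving direction.** The verifier looks for $x$ with the LLL algorithm. This works once the pancakes have relative thickness $2^{-C(r+\sqrt{rb})}$, where $C$ is a constant and $2^b$ bounds the update. The verifier's lattice problem has dimension $O(r+\sqrt{rb})$, whereas a distinguisher faces LWE in dimension $\lambda$. We choose a thickness at which the first problem is easy and the second is still hard.

**Thin pancakes and alignment.** The reduction in [LS26] uses rejection sampling and needs inverse-polynomial thickness. We instead write LWE samples directly into the fractional parts of the scaled and secretly rotated weights, which works at any thickness.

We must also prevent $E$ from aligning with the secrets. Each secret direction has two halves, either of which suffices for pseudorandomness. A reduction can then know one half and measure alignment with it, much as in the two-key technique of [NY90].

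**Why a random oracle does not help.** To benefit from an oracle, the verifier must repeat a query that was specific to one run of the fingerprinting algorithm. Such a query depends on the fine structure of the weights. A random rank-$r$ update at scale $a$ damps every frequency of norm at least one by a factor $a^{-r}$, even though it is supported on a low-dimensional set. What remains has been smoothed at the scale of the training noise, and hypercontractivity applies to it.

## 3 Preliminaries

**Notation.** Let $\mathbb T=\mathbb R/\mathbb Z$, and write $\equiv$ for entrywise equality modulo one. Logarithms are in base two, and $\tau=\log\lambda$. The dimensions $m,d$ are polynomially bounded, with $n=md\ge\lambda$. We identify $m\times d$ matrices with vectors in $\mathbb R^n$. We write $[X]_r$ for the truncated singular value decomposition of $X$, which is a closest matrix of rank at most $r$ in Frobenius norm.

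From now on, weights are measured in units of the standard deviation of the training noise, so the noise is $N(0,I)$. As in [LS26], we describe algorithms over the reals and suppress rounding to polynomially many bits.

### 3.1 Lattices and Gaussians

Minkowski's theorem says that a lattice $\Lambda$ of rank $k$ has a nonzero vector of length at most $\sqrt k\det(\Lambda)^{1/k}$. In polynomial time, the LLL algorithm [LLL82] finds a nonzero vector at most $2^{k/2}$ times as long as the shortest one.

Let $\varphi_s$ be the density of $N(0,s^2I_n)$. For $s\ge1$, $w\in\mathbb R^n$ and $t\in\mathbb T^n$, let $\mathsf{Samp}_s(w,t)$ be the distribution on $\{y:\tau y\equiv t\}$ with mass proportional to $\varphi_s(y-w)$. It can be sampled efficiently, up to negligible error [GPV08]. The following facts are standard; compare [Pei10].

**Lemma 3.1.** *The following hold up to negligible statistical error.*

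1. *For uniform $t$, $\mathsf{Samp}_s(w,t)$ is distributed as $N(w,s^2I)$. In particular, $\tau y\bmod1$ is uniform for $y\leftarrow N(w,s^2I)$.*
2. *For fixed $t$ and $w\leftarrow N(0,a^2I)$, $\mathsf{Samp}_1(w,t)$ is distributed as $\mathsf{Samp}_{\sqrt{1+a^2}}(0,t)$.*
3. *The distance between $\mathsf{Samp}_s(w,t)$ and $\mathsf{Samp}_s(0,t)$ is at most $\|w\|_2/s$.*

*Proof.* By Poisson summation, uniformly in $s,w,t$,
$$\tau^{-n}\sum_{\tau y\equiv t}\varphi_s(y-w)=\big(1\pm3e^{-2\pi^2\tau^2}\big)^n=1\pm\mathrm{negl}(\lambda).$$
The mass at $y$ is therefore $(1\pm\mathrm{negl}(\lambda))\tau^{-n}\varphi_s(y-w)$. Integrating over $t$ gives the first item, and integrating over $w$ gives the second.

For the third, note that $\sqrt{\varphi_s(y)\varphi_s(y-w)}=e^{-\|w\|^2/8s^2}\varphi_s(y-w/2)$. The two distributions thus have Hellinger affinity $\alpha=(1\pm\mathrm{negl}(\lambda))e^{-\|w\|^2/8s^2}$, and their distance is at most $\sqrt{1-\alpha^2}$. $\square$

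We use two further facts. For a fixed unit vector $v$ and a uniform unit vector $u$ in $\mathbb R^d$,
$$\Pr\big[|\langle u,v\rangle|>t/\sqrt d\big]\le2e^{-t^2/2}.\tag{1}$$
For independent $G,G'\leftarrow N(0,I)$, Gaussian hypercontractivity [Nel73] at correlation $1/\sqrt2$ gives
$$\mathbb E\,|g(G)\psi(G+G')|\le\big(\mathbb E|g(G)|^{3/2}\big)^{2/3}\big(\mathbb E\,\psi(G+G')^2\big)^{1/2}.\tag{2}$$

### 3.2 Learning with errors

LWE [Reg09] in dimension $\lambda$ is specified by a modulus $q$ of polynomial bit length, an error distribution $\chi$ on $\mathbb Z$, and a secret distribution $\mathcal S$ on $\mathbb Z^\lambda$. It is *hard* if, for $s\leftarrow\mathcal S$, polynomially many samples $(a,\langle a,s\rangle+e\bmod q)$ with $a\leftarrow\mathbb Z_q^\lambda$ and $e\leftarrow\chi$ are computationally indistinguishable from uniform. By a hybrid argument, this remains true when polynomially many independent secrets share the vectors $a$.

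We call the parameters *$\gamma$-short*, for $1\le\gamma\le\lambda^{3/2}$, if both distributions are efficiently samplable and always satisfy $|e|\le\lambda^2$ and $\|s\|_2\le\gamma$. In that case $\|s\|_1\le\lambda^2$.

**Assumption 3.2** (Polynomial modulus). For every polynomial $p$, LWE is hard for some $\sqrt\lambda$-short parameters with $p(\lambda)\le q\le\mathrm{poly}(\lambda)$ and secrets uniform in $\{\pm1\}^\lambda$.

**Assumption 3.3** (Subexponential modulus). For every $c<1$, LWE is hard for some $\lambda^{3/2}$-short parameters with $q\ge2^{\lambda^c}$.

Both assumptions concern polynomial-time adversaries. They follow from LWE with uniform secrets, Gaussian errors of width $O(\sqrt\lambda)$, and moduli in the corresponding range, by [Mic18] and [ACPS09] respectively.

### 3.3 Fingerprinting

We recall the definitions of [LS26]. A *noisy training algorithm* $\mathsf{Train}$ first runs $\mathsf{SampleFirst}$ to obtain base weights $W\in\mathbb R^{m\times d}$. It outputs $W+G$ for an independent $G\leftarrow N(0,I)$. Any other weights are produced by $\mathsf{SampleRest}$, which may depend on $G$. Our verifier and our predicate ignore those weights.

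A *fingerprinting scheme* consists of PPT algorithms $(\mathsf{Gen},\mathsf{FP},\mathsf{Ver})$, where $\mathsf{FP}$ receives a key $\mathsf{sk}\leftarrow\mathsf{Gen}(1^\lambda)$ and the inputs of $\mathsf{Train}$. We require three properties.

- *Correctness:* $\mathsf{Ver}$ accepts an output of $\mathsf{FP}$ with overwhelming probability.
- *Soundness:* $\mathsf{Ver}$ accepts any fixed matrix with negligible probability.
- *Undetectability:* no PPT adversary distinguishes an $\mathsf{FP}$ oracle from a $\mathsf{Train}$ oracle.

For a predicate $\Phi$, the scheme is *$\Phi$-robust* if a PPT adversary with an $\mathsf{FP}$ oracle has negligible probability of producing a rejected $W'$ with $\Phi(Y,W')=1$ for some oracle answer $Y$.

## 4 New Definitions

**Definition 4.1** (Low-rank predicate). $\mathsf{LR}(r,H,\Delta)(Y,W')=1$ if $\|W'-Y\|_F\le H$ and there is a matrix $L$ of rank at most $r$ with $\|W'-Y-L\|_F\le\Delta$.

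We allow $H=\infty$. The predicate $\mathsf{LR}(0,\infty,\Delta)$ is the $\ell_2$ predicate of [LS26].

Our negative results use the following noisy training algorithm. It models a customer who determines the base weights through the training inputs.

**Definition 4.2.** The algorithm $\mathsf{Shift}_B$ takes a matrix $W\in[-B,B]^{m\times d}$ as its specification and outputs $W+G$.

## 5 Rank-Robust Fingerprinting

### 5.1 Recognizing low rank modulo one

Fix integers $h,\ell,b\ge1$ and $r\ge0$ such that
$$\theta:=\frac h{h+\ell}-\frac r\ell>0,\qquad\text{and set}\qquad N:=2^{\lceil(h+\ell+rb/\ell+5)/\theta\rceil},\quad\rho:=\frac{N^{h/(h+\ell)}}{12}.\tag{3}$$
Then $1\le\rho\le N/12$.

**$\mathsf{Test}(M)$**, for $M\in\mathbb T^{h\times\ell}$:

1. Run LLL on the lattice $\Lambda(M)=\{(x,N(Mx+k)):x\in\mathbb Z^\ell,\ k\in\mathbb Z^h\}$.
2. Accept if the nonzero vector it returns has length at most $\rho$.

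**Lemma 5.1** (Low-rank matrices pass). *Suppose $M\equiv L+F$, where $\mathrm{rank}(L)\le r$, $\|L\|_{op}\le2^{b-1}$ and $\|F\|_{op}\le1/N$. Then $\mathsf{Test}(M)$ accepts.*

*Proof.* The lattice $\{(x,NLx):x\in\mathbb Z^\ell\}$ has rank $\ell$ and determinant
$$\det(I+N^2L^\top L)^{1/2}\le(2^bN)^r.$$
By Minkowski's theorem, it has a nonzero vector $(x,NLx)$ of length at most $\sqrt\ell\,(2^bN)^{r/\ell}$. The vector $(x,N(L+F)x)$ lies in $\Lambda(M)$. It is at most twice as long, since $\|NFx\|_2\le\|x\|_2$. Hence LLL returns a vector of length at most
$$2^{(h+\ell)/2}\cdot2\sqrt\ell\,(2^bN)^{r/\ell}\le\tfrac1{12}\,2^{h+\ell+rb/\ell+5}N^{r/\ell}\le\tfrac1{12}N^{\theta+r/\ell}=\rho,$$
where we used $\sqrt\ell\le2^{\ell/2}$. $\square$

**Lemma 5.2** (Uniform matrices fail). *For uniform $M$, $\mathsf{Test}(M)$ accepts with probability at most $4^{-(h+\ell)}$.*

*Proof.* A nonzero lattice vector with $x=0$ has length at least $N>\rho$. There are at most $(3\rho)^\ell$ nonzero integer vectors $x$ with $\|x\|_2\le\rho$. For each of them, $Mx$ is uniform on $\mathbb T^h$, so it is within $\rho/N$ of zero with probability at most $(2\rho/N)^h$. The union bound is $(3\rho)^\ell(2\rho/N)^h=4^{-\ell}6^{-h}$. $\square$

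### 5.2 Fingerprinting construction

Fix $\gamma$-short LWE parameters $(q,\chi,\mathcal S)$, and assume $h\le m$ and $2\lambda+\ell\le d$. We divide the $d$ columns into four groups, of sizes $\lambda$, $\lambda$, $\ell$ and $d-2\lambda-\ell$.

**$\mathsf{Gen}(1^\lambda)$**

1. Sample a uniform orthogonal matrix $O\in\mathbb R^{d\times d}$ and a shift $Z\leftarrow\mathbb T^{m\times\ell}$.
2. Sample $S_1,S_2\in\mathbb Z^{\lambda\times\ell}$ with independent columns from $\mathcal S$.
3. Return $\mathsf{sk}=(O,Z,S_1,S_2)$.

Let $S\in\mathbb Z^{d\times\ell}$ be the matrix obtained by stacking $-S_1$, $-S_2$, $I_\ell$ and a zero block.

**$\mathsf{FP}^D(\mathsf{sk},\mathsf{spec})$**

1. Run $\mathsf{SampleFirst}$ to obtain $W$.
2. Sample $A_1,A_2\leftarrow\mathbb Z_q^{m\times\lambda}$, $A_3\leftarrow\mathbb Z_q^{m\times(d-2\lambda-\ell)}$, $\Gamma\leftarrow\chi^{m\times\ell}$ and $\Theta\leftarrow[0,1)^{m\times d}$.
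3. Let $C=A_1S_1+A_2S_2+\Gamma\bmod q$, and set
$$T=\frac{[A_1\mid A_2\mid C\mid A_3]+\Theta}{q}+[0\mid0\mid Z\mid0]\bmod1.$$
4. Sample $Y\leftarrow\mathsf{Samp}_1(WO,T)\cdot O^\top$.
5. Return $Y$, together with the output of $\mathsf{SampleRest}$ on noise $Y-W$.

**$\mathsf{Ver}(\mathsf{sk},W')$**

1. Compute $M=\tau W'OS-Z\bmod1$.
2. Take $J=\lfloor m/h\rfloor$ disjoint blocks of $h$ rows of $M$, and run $\mathsf{Test}$ on each.
3. Accept if at least $J/2$ blocks pass.

#### 5.2.1 Construction guarantees

**Theorem 5.3.** *Let $m=\omega(\log\lambda)$, $1\le H<\infty$ and $b=\lceil\log(2d^3H)\rceil$. Let $h,\ell,r,N$ satisfy (3), with $h\le m$ and $2\lambda+\ell\le d$. Assume LWE is hard for $\gamma$-short parameters with $q\ge8\lambda^2\sqrt{h\ell}\,N$. Then, for every noisy training algorithm, the construction is an $\mathsf{LR}(r,H,\Delta)$-robust fingerprinting scheme, where*
$$\Delta=\frac{\sqrt n}{12\gamma\tau^2\sqrt{h\ell}\,N}.$$
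*Moreover, for every key and every output $Y$ of $\mathsf{FP}$, the verifier accepts all $W'$ with $\mathsf{LR}(r,H,\Delta/\sqrt d)(Y,W')=1$.*

*Proof.* Undetectability is Lemma 5.5 and soundness is Lemma 5.6. Lemma 5.8 gives robustness and the last assertion, which includes correctness. $\square$

**Corollary 5.4.** *Let $m=\omega(\log\lambda)$, and let $\epsilon\in(0,1)$ be constant. In the first two items, suppose the base weights always satisfy $\|W\|_F\le B$, where $B\ge1$.*

1. *Under Assumption 3.2, let $d\ge3\lambda$, $B=\mathrm{poly}(\lambda)$ and $1\le r=O(\log\lambda)$. There is an $\mathsf{LR}(r,\infty,\Delta)$-robust scheme with $\Delta=\sqrt{n/\lambda}\cdot2^{-O(\sqrt{r\log\lambda})}$.*
2. *Under Assumption 3.3, let $m=d$, $\lambda=\lfloor d/3\rfloor$, $1\le r\le d^{1-\epsilon}$ and $\log B=O(d^{1-\epsilon})$. There is an $\mathsf{LR}(r,\infty,\Delta)$-robust scheme with $\Delta=2^{-O(r+\sqrt{r\log(dB)}+\log d)}$.*
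3. *Under Assumption 3.3, let $m\le d^{1/5}$ and $\lambda=\lfloor d/3\rfloor$. There is an $\mathsf{LR}(m-1,2^{\sqrt d},2^{-O(d^{4/5})})$-robust scheme.*

*Proof.* For the first two items, apply Theorem 5.3 with rank $2r$, with $H=2B+5\sqrt n$, and with
$$h=\ell=\max\{8r,\lceil\sqrt{2rb}\,\rceil\}.$$
Then $\theta\ge1/4$ and $2rb/\ell\le\ell$, so $N=2^{O(\ell)}$. In the first item, $\ell=O(\sqrt{r\log\lambda})=O(\log\lambda)$, so a polynomial modulus suffices. In the second, $\ell=O(d^{1-\epsilon})$, so we may use Assumption 3.3 with $c=1-\epsilon/2$. Lemma 5.9 then removes the bound $H$.

For the third item, take $h=m$, $r=m-1$ and $\ell=2m^2$. Then
$$\theta=\frac{m+1}{2m^2(2m+1)}\ge\frac1{4m^2},$$
so $\log N=O(m^4+mb)=O(d^{4/5})$, and $c=9/10$ suffices. $\square$

#### 5.2.2 Proofs

Throughout, we work under the hypotheses of Theorem 5.3.

**Undetectability.** We prove that undetectability holds even when most of the key is revealed.

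**Lemma 5.5.** *For each $i\in\{1,2\}$, the $\mathsf{FP}$ and $\mathsf{Train}$ oracles are indistinguishable to PPT adversaries who are given $(O,Z,S_i)$.*

*Proof.* Let $j=3-i$. The reduction samples $(O,Z,S_i)$. For each query, it obtains a fresh challenge $(A_j,C')$, where $C'$ is either $A_jS_j+\Gamma$ or uniform. It runs $\mathsf{FP}$ with $C=C'+A_iS_i$.

In the first case, this is the real oracle. In the second case, $T$ is uniform on $\mathbb T^{m\times d}$, independently of $W$, the key and all earlier queries. By Lemma 3.1(1), $YO$ is then negligibly close to $N(WO,I)$. By rotational invariance, $Y-W$ is negligibly close to fresh standard Gaussian noise, as in $\mathsf{Train}$. $\square$

**Soundness.**

**Lemma 5.6.** *Every fixed $W'$ is accepted with probability at most $2^{-m/2}$.*

*Proof.* Since $Z$ is uniform, the blocks of $M$ are independent and uniform. By Lemma 5.2, at least half of them pass with probability at most $2^J4^{-(h+\ell)J/2}\le2^{-Jh}\le2^{-m/2}$. $\square$

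**Robustness.** The next lemma takes the place of the pancake alignment assumption.

**Lemma 5.7.** *If a PPT adversary with an $\mathsf{FP}$ oracle outputs $E\in\mathbb R^{m\times d}$, then with overwhelming probability*
$$\|EOS\|_F\le3\gamma\tau\sqrt{\ell/d}\;\|E\|_F.$$

*Proof.* Write $S=\bar S_1+\bar S_2$, where $\bar S_2$ keeps only the block $-S_2$. Then $\bar S_i$ is determined by $S_i$, and $\|\bar S_1\|_F+\|\bar S_2\|_F\le3\gamma\sqrt\ell$.

Fix $i$. Consider the event that some row $e$ of $E$ and some column $s$ of $\bar S_i$ satisfy
$$|\langle e,Os\rangle|>\tau\|e\|_2\|s\|_2/\sqrt d.$$
With a $\mathsf{Train}$ oracle, $O$ is independent of $(E,S_i)$, so by (1) this event has probability at most $2m\ell e^{-\tau^2/2}$. The event can be checked efficiently given $(O,S_i)$. By Lemma 5.5, it therefore has negligible probability with an $\mathsf{FP}$ oracle too.

Outside this event, summing squares gives $\|EO\bar S_i\|_F\le\tau\|E\|_F\|\bar S_i\|_F/\sqrt d$. Adding the bounds for $i=1,2$ proves the lemma. $\square$

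**Lemma 5.8.** *The construction is $\mathsf{LR}(r,H,\Delta)$-robust. If $\mathsf{LR}(r,H,\Delta/\sqrt d)(Y,W')=1$ for an output $Y$ of $\mathsf{FP}$, then $W'$ is always accepted.*

*Proof.* Let $Y$ be an oracle answer with $\mathsf{LR}(r,H,\Delta)(Y,W')=1$. Set $L=[W'-Y]_r$ and $E=W'-Y-L$, so that $\|L\|_{op}\le H$ and $\|E\|_F\le\Delta$. The adversary can compute $E$ for each of its oracle answers. By Lemma 5.7 and a union bound over the answers, with overwhelming probability
$$\|EOS\|_F\le3\gamma\tau\sqrt{\ell/d}\;\Delta.\tag{4}$$
If $\|E\|_F\le\Delta/\sqrt d$, then (4) holds with certainty, since $\|S\|_F\le3\gamma\sqrt\ell$. We show that (4) implies acceptance.

Since $\tau YO\equiv T$ and $S$ is integral, $\tau YOS\equiv TS\equiv Z+(\Gamma+\Theta S)/q$. Therefore
$$M\equiv\tau LOS+\frac{\Gamma+\Theta S}q+\tau EOS.$$
We bound the three terms on each block of $h$ rows.

- The first has rank at most $r$. Its operator norm is at most $3\tau\gamma\sqrt\ell\,H\le d^3H\le2^{b-1}$.
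- The entries of the second are at most $4\lambda^2/q$ in absolute value. On each block, its Frobenius norm is at most $4\lambda^2\sqrt{h\ell}/q\le1/(2N)$.
- By Markov's inequality, on at least half of the blocks the third has Frobenius norm at most $\sqrt{2/J}\,\tau\|EOS\|_F$. By (4) and $J\ge m/(2h)$, this is at most $6\gamma\tau^2\sqrt{h\ell}\,\Delta/\sqrt n=1/(2N)$.

By Lemma 5.1, at least half of the blocks pass. $\square$

**Updates of unbounded norm.**

**Lemma 5.9.** *Suppose the base weights satisfy $\|W\|_F\le B$, and let $\Delta\le\sqrt n$. An $\mathsf{LR}(2r,2B+5\sqrt n,\Delta)$-robust scheme becomes $\mathsf{LR}(r,\infty,\Delta)$-robust if its verifier is applied to $W''=W'-[W']_r$.*

*Proof.* Soundness is preserved because $W''$ does not depend on the key. By undetectability, every oracle answer satisfies $\|Y\|_F\le B+2\sqrt n$ with overwhelming probability.

Suppose $W'=Y+L+E$, with $\mathrm{rank}(L)\le r$ and $\|E\|_F\le\Delta$. Optimality of $[W']_r$ gives $\|W''\|_F\le\|W'-L\|_F\le\|Y\|_F+\Delta$, and so $\|W''-Y\|_F\le2B+5\sqrt n$. Also $W''-Y=(L-[W']_r)+E$, where the first term has rank at most $2r$. Since $W''$ is efficiently computable from $W'$, robustness of the original scheme applies. $\square$

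### 5.3 Discussion

The predicate $\mathsf{LR}$ covers a sequence of adapters whose ranks sum to at most $r$. It also covers overwriting any $r$ rows or columns, as happens when neurons are pruned or retrained.

The result is asymptotic, and the constants in (3) are too large for standard floating-point formats. We do not obtain unforgeability in the sense of [LS26]. Linear rank for square matrices also remains open.

## 6 Impossibility from Random Oracles

A *random-oracle scheme* gives $\mathsf{Gen}$, $\mathsf{FP}$ and $\mathsf{Ver}$ access to a random function $R:\{0,1\}^*\to\{0,1\}$. Each algorithm makes at most $Q=\mathrm{poly}(\lambda)$ queries. Keys and queries have polynomial length, and running time is unrestricted.

Soundness is taken over $R$ and the key. Undetectability must hold against unbounded distinguishers that request polynomially many models and never query $R$. A fully black-box construction from one-way functions, instantiated with a random oracle, is such a scheme [IR89; GGW25].

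**Theorem 6.1.** *Let $B\ge n^2$, $a=B/n^2$ and $1\le r\le\min(m,d)$. Consider a random-oracle scheme for $\mathsf{Shift}_B$. Sample $W$ uniformly from $[-B,B]^{m\times d}$, let $Y\leftarrow\mathsf{FP}^R(\mathsf{sk},W)$, and let*
$$L=a\sum_{i=1}^ru_iv_i^\top$$
*for independent standard Gaussian vectors $u_i,v_i$. Then*
$$\Pr[\mathsf{Ver}^R(\mathsf{sk},Y+L)=1]\le2Qa^{-r}+o(1).$$
*In particular, if $a^r=\lambda^{\omega(1)}$, the scheme is not $\mathsf{LR}(r,B,0)$-robust.*

### 6.1 Removing frequent queries

For the analysis, run $\mathsf{FP}^R(\mathsf{sk},W)$ an additional $t=(\lambda Q)^6$ times before producing $Y$. The *history* $\mathcal H$ consists of $\mathsf{sk}$ and all query–answer pairs from $\mathsf{Gen}$ and from these $t$ runs. Let $\mathcal Q$ be the set of queries made while producing $Y$ that do not appear in $\mathcal H$, and put
$$p(x)=\Pr[x\in\mathcal Q\mid W,\mathcal H].$$

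**Lemma 6.2** (New queries are unpredictable). $\mathbb E\sum_xp(x)^{4/3}\le Qt^{-1/3}$.

*Proof.* Let $\pi(x)$ be the probability that one run queries $x$, given $(R,\mathsf{sk},W)$. Then $p(x)=\mathbb E[\pi(x)\mathbf 1_{x\notin\mathcal H}\mid W,\mathcal H]$. Jensen's inequality gives
$$\mathbb E\sum_xp(x)^2\le\mathbb E\sum_x\pi(x)^2(1-\pi(x))^t\le\frac1t\,\mathbb E\sum_x\pi(x)\le\frac Qt.$$
Also $\sum_xp(x)\le Q$. By Hölder's inequality, the quantity in the lemma is at most $Q^{2/3}(Q/t)^{1/3}$. $\square$

The next lemma is a version of [GGW25, Lemma 1].

**Lemma 6.3** (The history does not bias the output). *For an independent $G\leftarrow N(0,I)$, the triples $(W,\mathcal H,Y)$ and $(W,\mathcal H,W+G)$ have statistical distance $o(1)$.*

*Proof.* The history takes at most $2^\kappa$ values, for some $\kappa=\mathrm{poly}(\lambda)$. Let $\phi$ be any $[0,1]$-valued test on triples. Take $k=\lambda^2(\kappa+\lambda)$ further outputs $Y_1,\dots,Y_k$ on input $W$. Consider the event that, for every possible history $\eta$,
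$$\frac1k\sum_{i=1}^k\phi(W,\eta,Y_i)\le\mathbb E_G\,\phi(W,\eta,W+G)+\frac1\lambda.$$
For outputs of $\mathsf{Shift}_B$, Hoeffding's inequality bounds its failure probability by $2^\kappa e^{-2(\kappa+\lambda)}$. The event depends only on $(W,Y_1,\dots,Y_k)$. By undetectability, it also fails with negligible probability for fingerprinted outputs.

Substitute $\eta=\mathcal H$ and take expectations. Each $(W,\mathcal H,Y_i)$ is distributed as $(W,\mathcal H,Y)$, so $\phi$ has advantage at most $1/\lambda+\mathrm{negl}(\lambda)$. $\square$

### 6.2 Low-rank updates smooth every function

**Lemma 6.4.** *For every $f\in L^2(\mathbb R^n)$ there are functions $\psi,\zeta$ such that, almost everywhere,*
$$\mathbb E_Lf(y+L)=\mathbb E_{G'\leftarrow N(0,I)}\,\psi(y+G')+\zeta(y),\qquad\|\psi\|_2\le\sqrt e\,\|f\|_2,\quad\|\zeta\|_2\le a^{-r}\|f\|_2.$$

*Proof.* Let $\Xi\in\mathbb R^{m\times d}$ have singular values $s_j$. Then
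$$\mathbb E\,e^{ia\,u^\top\Xi v}=\mathbb E\,e^{-a^2\|\Xi v\|^2/2}=\prod_j(1+a^2s_j^2)^{-1/2}\le(1+a^2\|\Xi\|_F^2)^{-1/2}.$$
Averaging over $L$ is thus a Fourier multiplier $\mu(\Xi)\in[0,1]$, with $\mu(\Xi)\le a^{-r}$ whenever $\|\Xi\|_F>1$. Define
$$\hat\zeta=\mu\hat f\,\mathbf 1_{\|\Xi\|_F>1},\qquad\hat\psi=e^{\|\Xi\|_F^2/2}\mu\hat f\,\mathbf 1_{\|\Xi\|_F\le1}.$$
Averaging over $G'$ has multiplier $e^{-\|\Xi\|_F^2/2}$, which gives the identity. The norm bounds follow from Plancherel's theorem. $\square$

### 6.3 Proof of Theorem 6.1

**Resampling the oracle.** Obtain $R^*$ from $R$ by resampling its values on $\mathcal Q$. Given $W$, $\mathcal H$ and the entire run that produced $Y$, the oracle $R^*$ is uniform subject to agreeing with $\mathcal H$. Hence $R^*$ is independent of $(Y,\mathcal Q)$ given $(W,\mathcal H)$, and $(W,\mathcal H,R^*)$ is distributed as $(W,\mathcal H,R)$.

Conditionally on $(W,\mathcal H)$, couple $Y$ optimally with $\tilde Y=W+G$, using randomness independent of $R^*$. Lemma 6.3 gives $\Pr[Y\ne\tilde Y]=o(1)$. The noise $G$ is independent of $(W,\mathcal H,R^*)$, and $(\mathsf{sk},R^*)$ is independent of $(W,G,L)$. By soundness, $\mathsf{Ver}^{R^*}(\mathsf{sk},\tilde Y+L)$ accepts with negligible probability.

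Let $\mathcal C=[-B,B]^n$ and $\mathcal C^+=(1+1/n)\mathcal C$, so that $\mathrm{vol}(\mathcal C^+)\le e\cdot\mathrm{vol}(\mathcal C)$. Since $r\le\sqrt n$,
$$\mathbb E\|L\|_F^2\le\mathbb E\|G+L\|_F^2=n+a^2nr\le2a^2n^{3/2}.$$
With probability $1-o(1)$, both norms are therefore at most $an=B/n$. In that case the update is permitted by $\mathsf{LR}(r,B,0)$, and $\tilde Y+L\in\mathcal C^+$.

Fix the verifier's coins. Let $f_x(y)$ indicate that $y\in\mathcal C^+$ and $\mathsf{Ver}^{R^*}(\mathsf{sk},y)$ queries $x$. Define also
$$g_x(y)=\Pr[Y=\tilde Y\text{ and }x\in\mathcal Q\mid W,\mathcal H,\tilde Y=y].$$
The executions with $R$ and $R^*$ agree unless the latter makes a query in $\mathcal Q$. The acceptance probability in the theorem is thus at most $o(1)$ plus the average over the coins of
$$\sum_x\mathbb E\big[g_x(\tilde Y)f_x(\tilde Y+L)\big].\tag{5}$$

**Bounding the shared queries.** The definitions give
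$$0\le g_x\le1,\qquad\sum_xg_x\le Q,\qquad\mathbb E_G\,g_x(W+G)\le p(x),\qquad\sum_x\|f_x\|_2^2\le eQ\,\mathrm{vol}(\mathcal C).$$
Apply Lemma 6.4 to each $f_x$ to obtain $\psi_x$ and $\zeta_x$. These functions depend only on $(\mathsf{sk},R^*)$. Both $\tilde Y$ and $\tilde Y+G'$ are independent of $(\mathsf{sk},R^*)$ and have densities at most $1/\mathrm{vol}(\mathcal C)$. Hence
$$\sum_x\mathbb E\,\zeta_x(\tilde Y)^2\le eQa^{-2r},\qquad\sum_x\mathbb E\,\psi_x(\tilde Y+G')^2\le e^2Q.$$

By Cauchy–Schwarz and $\sum_xg_x^2\le Q$, the terms $\zeta_x$ contribute at most $\sqrt e\,Qa^{-r}\le2Qa^{-r}$ to (5).

For the terms $\psi_x$, condition on $(W,\mathcal H,R^*)$ and apply (2):
$$\mathbb E_{G,G'}\big|g_x(W+G)\,\psi_x(W+G+G')\big|\le p(x)^{2/3}\big(\mathbb E_{G,G'}\,\psi_x(W+G+G')^2\big)^{1/2}.$$
By Cauchy–Schwarz and Lemma 6.2, their total contribution is at most
$$(Qt^{-1/3})^{1/2}(e^2Q)^{1/2}=eQt^{-1/6}=e/\lambda.$$
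Thus (5) is at most $2Qa^{-r}+o(1)$. $\square$

## 7 Hardness of Verifying at Lower Precision

The verifier of Section 5 solves an LWE-like problem whose dimension is governed by the rank. We show that every verifier for the same embedding must do so.

**Theorem 7.1.** *Let $\lambda^{\Omega(1)}\le r\le\min(m,d)$. Assume LWE in dimension $r$ is hard for $r^{3/2}$-short parameters $(q',\chi',\mathcal S')$ with $q'\ge n^3$. Let $(\mathsf{Gen},\mathsf{FP})$ be the algorithms of Section 5.2 for $\mathsf{Shift}_{n^4}$, with any parameters. Then no sound PPT verifier makes them $\mathsf{LR}(r,n^2,n^3/q')$-robust.*

Under Assumption 3.3, we may take $q'\ge2^{r^c}$ for any $c<1$. This gives Theorem 1.3.

*Proof.* The adversary samples $W$ with independent $N(0,n^6)$ entries. This is a valid specification with overwhelming probability. On receiving $Y$, it outputs $W'=Y+X$, where $X=UV+E$ and

- $U\in\mathbb Z^{m\times r}$ has independent rows from $\mathcal S'$;
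- $V\in\mathbb R^{r\times d}$ has independent standard Gaussian entries;
- $E$ has independent Gaussian entries of standard deviation $n^2/q'$.

We have $\mathbb E\|UV\|_F^2\le nr^3\le n^{5/2}$ and $\mathbb E\|E\|_F^2=n^5/q'^2$. By Markov's inequality, the modification is permitted with probability $1-o(1)$. We show that it is accepted with probability $o(1)$.

Multiplying $W,V,E$ on the right by $O$ preserves their joint distribution and their independence from the key. We may therefore take $W'O$ to be distributed as $\mathsf{Samp}_1(W,T)+X$, where $(W,X)$ is independent of $(\mathsf{sk},T)$. Let $s=\sqrt{1+n^6}$. In each hybrid below, the verifier receives the real key.

**Hybrid 1.** Sample $W'O$ from $\mathsf{Samp}_s(0,T+\tau X)$.

By Lemma 3.1(2), the original distribution is negligibly close to $\mathsf{Samp}_s(0,T)+X$, which equals $\mathsf{Samp}_s(X,T+\tau X)$. Since $\|X\|_F\le n^2=o(s)$ with probability $1-o(1)$, Lemma 3.1(3) bounds the change by $o(1)$. The experiment now depends on $X$ only through $\tau X\bmod1$.

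**Hybrid 2.** Replace $\tau X\bmod1$ by
$$\frac{UA+\Gamma'+\Theta'}{q'}+\tau E\bmod1,$$
where $A\leftarrow\mathbb Z_{q'}^{r\times d}$, $\Gamma'\leftarrow(\chi')^{m\times d}$ and $\Theta'\leftarrow[0,1)^{m\times d}$.

By Lemma 3.1(1), up to negligible error we can write $\tau V\equiv(A+\Theta'')/q'$ with $\Theta''\leftarrow[0,1)^{r\times d}$. Since $U$ is integral,
$$\tau X\equiv\frac{UA+U\Theta''}{q'}+\tau E.$$
The two expressions differ by a shift, independent of $E$, whose entries are at most $3r^2/q'$ in absolute value. Its Frobenius norm is at most $3n^{3/2}/q'$. The entries of $\tau E$ have standard deviation at least $n^2/q'$, so the shift changes the distribution by at most $3/\sqrt n$.

**Hybrid 3.** Replace $UA+\Gamma'\bmod q'$ by a uniform matrix.

This matrix consists of LWE samples whose secrets are the rows of $U$. A reduction can sample the key and everything else itself, so the acceptance probability changes negligibly.

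In Hybrid 3, the second argument of $\mathsf{Samp}_s$ is uniform and independent of the key. By Lemma 3.1(1) and rotational invariance, $W'$ is negligibly close to a sample from $N(0,s^2I)$ that is independent of the key. A sound verifier accepts it with negligible probability. $\square$

**Remark 7.2.** Theorem 7.1 concerns our embedding, and Theorem 6.1 concerns schemes built from a random oracle. Neither excludes a different structured scheme that tolerates polynomial rank and inverse-polynomial perturbations for all polynomially bounded base weights. We leave this open.

## References

[AACD+25] O. Alrabiah, P. Ananth, M. Christ, Y. Dodis, and S. Gunn. "Ideal pseudorandom codes". STOC 2025.

[ACPS09] B. Applebaum, D. Cash, C. Peikert, and A. Sahai. "Fast cryptographic primitives and circular-secure encryption based on hard learning problems". CRYPTO 2009.

[BRST21] J. Bruna, O. Regev, M. J. Song, and Y. Tang. "Continuous LWE". STOC 2021.

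[CG24] M. Christ and S. Gunn. "Pseudorandom error-correcting codes". CRYPTO 2024.

[CGMR24] M. Christ, S. Gunn, T. Malkin, and M. Raykova. "Provably robust watermarks for open-source language models". arXiv:2410.18861, 2024.

[CW01] B. Chen and G. Wornell. "Quantization index modulation: a class of provably good methods for digital watermarking and information embedding". IEEE Transactions on Information Theory 47, 2001.

[Gab85] E. Gabidulin. "Theory of codes with maximum rank distance". Problems of Information Transmission 21, 1985.

[GGW25] S. Garg, S. Gunn, and M. Wang. "Black-box crypto is useless for pseudorandom codes". arXiv:2506.01854, 2025.

[GKPV10] S. Goldwasser, Y. Kalai, C. Peikert, and V. Vaikuntanathan. "Robustness of the learning with errors assumption". ICS 2010.

[GPV08] C. Gentry, C. Peikert, and V. Vaikuntanathan. "Trapdoors for hard lattices and new cryptographic constructions". STOC 2008.

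[GVV22] A. Gupte, N. Vafa, and V. Vaikuntanathan. "Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures". FOCS 2022.

[HSWA+21] E. Hu et al. "LoRA: Low-rank adaptation of large language models". arXiv:2106.09685, 2021.

[IR89] R. Impagliazzo and S. Rudich. "Limits on the provable consequences of one-way permutations". STOC 1989.

[KF17] P. Kirchner and P.-A. Fouque. "Revisiting lattice attacks on overstretched NTRU parameters". EUROCRYPT 2017.

[LLL82] A. K. Lenstra, H. W. Lenstra, and L. Lovász. "Factoring polynomials with rational coefficients". Mathematische Annalen 261, 1982.

[LS26] H. Lin and K. Shahabi. "A cryptographic perspective on fingerprinting machine learning model weights". Manuscript, October 2026.

[Mic18] D. Micciancio. "On the hardness of learning with errors with binary secrets". Theory of Computing 14, 2018.

[MR09] D. Micciancio and O. Regev. "Lattice-based cryptography". In *Post-Quantum Cryptography*, Springer, 2009.

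[Nel73] E. Nelson. "The free Markoff field". Journal of Functional Analysis 12, 1973.

[NY90] M. Naor and M. Yung. "Public-key cryptosystems provably secure against chosen ciphertext attacks". STOC 1990.

[Pei10] C. Peikert. "An efficient and parallel Gaussian sampler for lattices". CRYPTO 2010.

[Reg09] O. Regev. "On lattices, learning with errors, random linear codes, and cryptography". Journal of the ACM 56, 2009.

[SZB21] M. J. Song, I. Zadik, and J. Bruna. "On the cryptographic hardness of learning single periodic neurons". NeurIPS 2021.

[UNSS17] Y. Uchida, Y. Nagai, S. Sakazawa, and S. Satoh. "Embedding watermarks into deep neural networks". ICMR 2017.

[ZWHX+24] B. Zeng et al. "HuRef: Human-readable fingerprint for large language models". NeurIPS 2024.
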